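# Safe Balls Are Suboptimal: The Pass Complexity of Safe Screening for Robust Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe screening shrinks a Robust Support Vector Machine (R-SVM) by discarding samples that provably do not affect the classifier. Nguyen, Tran and Nguyen recently obtained such a rule from the GAP ball and asked about sharper balls. In this work, we determine how far their rule can be improved, measuring cost by matrix–vector passes over the data. For $n$ samples in high dimension, with the other parameters fixed, screening with safe balls takes $\Theta(n^{1/2})$ passes. The GAP ball attains this order, and no other ball or solver improves it. Balls are nevertheless suboptimal: a safe cylinder needs only $O(n^{1/3})$ passes. This is the final limit, since with a small constant times $n^{1/3}$ passes every safe rule can be prevented from discarding a single sample, although 90% of the samples are removable. For the standard SVM the corresponding order is $n^{2/3}$, so robustness lowers the worst-case cost of screening. The lower bounds cover randomized procedures and are tight up to absolute constants, jointly in all parameters.

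## 1 Introduction

A Support Vector Machine (SVM) is determined by its support vectors (Cortes and Vapnik, 1995), and the work spent on the other samples is wasted. Safe screening detects such samples before the solver terminates. It was introduced for features by El Ghaoui et al. (2010) and for SVM samples by Ogawa et al. (2013).

Most screening rules enclose the unknown solution in a safe region and test each sample against it. The usual region is a ball. The GAP ball takes its radius from the duality gap (Fercoq et al., 2015; Shibagaki et al., 2016), the RYU ball is contained in it (Tran et al., 2025), and local curvature can reduce the radius further (Dantas et al., 2021). Ndiaye et al. (2021) bound from above the number of iterations such rules need.

Nguyen et al. (2026) brought screening to the R-SVM, in which each sample is replaced by a Euclidean uncertainty set (Xu et al., 2009). They derived the dual problem, an ideal rule and a practical GAP rule, and left the adaptation of the RYU ball open. Their work raises two questions. How much can be gained from a better ball? How much can be gained from an arbitrary rule?

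To answer them, one must account for the cost of finding the region. We count products with the data matrix and its transpose. In this model, ball–simplex matrix games, which include the hard-margin SVM, can be solved to accuracy $\varepsilon$ with $\widetilde O(\varepsilon^{-2/3})$ products (Karmarkar et al., 2026). This is optimal up to logarithms for deterministic algorithms (Kornowski and Shamir, 2024) and randomized ones (Wu and Fang, 2026). Those results concern the optimization error. They do not address when a sample can be discarded, or how this depends on the uncertainty radius and the shape of the safe region.

Let $C$ be the regularization parameter and $\rho$ a lower bound on the uncertainty radii. The goal is to screen every sample whose robust margin differs from $1$ by at least $\delta$. Put $\Lambda\triangleq Cn$, $\kappa\triangleq1+\rho\sqrt\Lambda$, and

$$
N_{\rm all}\triangleq\min\Big\{n,\,d,\,\Big(\frac{\Lambda}{\kappa\,\delta}\Big)^{2/3}\Big\},\qquad
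N_{\rm ball}\triangleq\min\Big\{n,\,d,\,\Big(\frac{\Lambda}{\sqrt\kappa\,\delta}\Big)^{2/3}\Big\},
\tag{1}
$$

where $d$ is the dimension. Table 1 places these quantities next to earlier work.

**Table 1.** Known and new bounds. The last three rows fix $C,\rho,\delta$ and take $d\ge n$.

| Problem and reference | Task | Safe region | Passes |
|---|---|---|---|
| Ball–simplex games (references above) | $\varepsilon$-solution | — | $\widetilde\Theta(\varepsilon^{-2/3})$ |
| R-SVM (Nguyen et al., 2026) | Screening | GAP ball | Not analyzed |
| SVM, $\rho=0$ (**this paper**) | Screening | Arbitrary | $\Theta(n^{2/3})$ |
| R-SVM, $\rho>0$ (**this paper**) | Screening | Arbitrary balls | $\Theta(n^{1/2})$ |
| R-SVM, $\rho>0$ (**this paper**) | Screening | Arbitrary | $\Theta(n^{1/3})$ |

We prove three results. First, every safe procedure needs $\Omega(N_{\rm all})$ passes, in the worst case, to discard even one sample. Second, every procedure that tests one safe ball per pass needs $\Omega(N_{\rm ball})$ passes to discard more than 1% of the samples. Finally, one deterministic solver attains both bounds, the second with the GAP rule and the first with a safe cylinder. When $n$ and $d$ are not the limiting terms in (1), the GAP rule can therefore be improved by a factor of order exactly $\kappa^{1/3}$, and no ball recovers more than a constant part of that factor.

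Section 2 defines the model, and Section 3 constructs the hard instances. Section 4 proves the lower bounds, and Section 5 proves the matching upper bounds.

## 2 R-SVM and the Cost of Screening

### 2.1 Primal and Dual Problems

Sample $i$ has a nominal input $\tilde x_i\in\mathbb R^d$, a label $y_i\in\{\pm1\}$ and a radius $\rho_i$. Let $Z$ be the matrix with rows $z_i\triangleq y_i\tilde x_i$. Unmarked norms are Euclidean or spectral. The robust margin and the Lagrangian are

$$
\psi_i(w)\triangleq\langle z_i,w\rangle-\rho_i\|w\|,\qquad
\mathcal L(w,\alpha)\triangleq\tfrac12\|w\|^2+\sum_i\alpha_i\big(1-\psi_i(w)\big).
$$

The R-SVM minimizes

$$
\mathcal P(w)\triangleq\max_{\alpha\in[0,C]^n}\mathcal L(w,\alpha)=\tfrac12\|w\|^2+C\sum_i[1-\psi_i(w)]_+ .
$$

We write $w^\star$ for the minimizer, $\mathcal P^\star$ for the minimum and $\psi_i^\star\triangleq\psi_i(w^\star)$. For $\alpha\in[0,C]^n$, define

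$$
v\triangleq Z^\top\alpha,\quad s\triangleq\sum_i\alpha_i\rho_i,\quad
\omega\triangleq[\|v\|-s]_+,\quad \hat v\triangleq v/\|v\|,\quad w_\alpha\triangleq\omega\hat v,
\tag{2}
$$

where $\hat v$ is any unit vector if $v=0$. The point $w_\alpha$ minimizes $\mathcal L(\cdot,\alpha)$, and the dual function is $\mathcal D(\alpha)=\sum_i\alpha_i-\omega^2/2$ (Nguyen et al., 2026, Theorem 2). In particular, $(w_\alpha,\alpha)$ is an optimal pair whenever, for all $i$,

$$
\psi_i(w_\alpha)>1\Rightarrow\alpha_i=0,\qquad \psi_i(w_\alpha)<1\Rightarrow\alpha_i=C,
\tag{3}
$$

because then $\mathcal P(w_\alpha)=\mathcal L(w_\alpha,\alpha)=\mathcal D(\alpha)$.

The ideal rule of Nguyen et al. states that $\psi_i^\star>1$ forces $\alpha_i^\star=0$ and that $\psi_i^\star<1$ forces $\alpha_i^\star=C$. Their *GAP rule* uses the ball with center $w$ and radius

$$
R\triangleq\sqrt{2\big(\mathcal P(w)-\mathcal D(\alpha)\big)}.
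$$

It encloses $\psi_i^\star$ in an interval of length at most $2R(\|z_i\|+\rho_i)$ (their Lemma 5). The sample is *decided* if this interval excludes $1$.

### 2.2 Screening Procedures

Fix $n,d,C$, $\rho\in[0,1/2]$ and $\delta\in(0,1]$. An instance is *admissible* if $\|z_i\|\le1$ and $\rho\le\rho_i\le1$ for all $i$.

A *procedure* knows these parameters and the radii. It may use randomness and unlimited computation. In one *pass* it chooses $u\in\mathbb R^d$ and $a\in\mathbb R^n$ and observes $Zu$ and $Z^\top a$. After each pass it may test all samples at no cost. The test of sample $i$ may depend on all earlier observations and on the whole vector $z_i$. Its outcome, "discard" or "keep", is also observed.

- A procedure is *safe* if, on every admissible instance, with probability at least $0.95$ all discarded samples have $\alpha_i^\star=0$ in every dual solution.
- A *ball procedure* names one Euclidean ball after each pass and discards sample $i$ only if $\psi_i>1$ on that ball. On every admissible instance, with probability at least $0.95$, all its balls must contain $w^\star$.

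The balls may be constructed in any way from the observations. Allowing a failure probability only strengthens the lower bounds; the procedures of Section 5 never fail.

## 3 A Family of Hard R-SVM Instances

We hide one random sign in the data. Few passes reveal almost nothing about it, but it controls both the direction and the length of $w^\star$.

### 3.1 The Null Vector of a Gaussian Matrix

Let $m\ge20$ and let $H\in\mathbb R^{(m-1)\times m}$ have independent standard Gaussian entries. Let $h$ be a unit vector spanning its kernel. The hidden sign is $\sigma\triangleq\operatorname{sign}(h_1h_2)$, which is uniform on $\{\pm1\}$.

The next proof uses the known fact that the unexplored block of a Gaussian matrix remains Gaussian (Braverman et al., 2020; Wu and Fang, 2026). We combine it with a $2\times2$ Gram matrix that records what is known about $\sigma$.

**Lemma 1 (Hidden sign).** There is an absolute constant $c_0\in(0,1/200]$ such that an adaptive randomized algorithm using at most $c_0m$ products with each of $H$ and $H^\top$ guesses $\sigma$ with probability at most $0.51$.

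*Proof.* Condition on the random seed. We reveal more than the algorithm requests and maintain the following invariant. After $j$ products, with $l=m-j$:

- $H=H_0+UH'V^\top$, where $H_0,U,V$ are known and $H'$ is an $(l-1)\times l$ standard Gaussian matrix independent of everything revealed;
- $(h_1,h_2)$ is a nonzero multiple of $J^\top h'$, where $J\in\mathbb R^{l\times2}$ is known and $h'$ spans $\ker H'$.

Initially $H'=H$ and $J=[e_1\ e_2]$. Each product reduces to one product of $H'$ or $H'^\top$ with a unit vector. Put $\Sigma\triangleq J^\top J$, which is unchanged by rotations of $\mathbb R^l$. Note that $l\ge m/2\ge10$.

*A product with $H'^\top$.* Rotate the rows so that the query is $e_1$, and reveal the first row $g$. Rotate the columns so that $g$ lies along $e_1$, and reveal the first column. The remaining block $H''$ is a fresh Gaussian matrix. If $h''$ spans its kernel, then $h'\propto(0,h'')$. Hence $\Sigma$ changes by

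$$
\Delta=-qq^\top,\qquad q\triangleq J^\top g/\|g\|.
$$

Here $\mathbb E\,qq^\top=\Sigma/l$ and $\|q\|^2\le\|\Sigma\|$.

*A product with $H'$.* Rotate the columns so that the query is $e_1$. Let $p^\top$ be the first row of $J$ and $J_\perp$ its other rows. Reveal the first column of $H'$, rotate it to $\xi e_1$, and reveal the first row $(\xi,g^\top)$. Then $\xi^2\sim\chi^2_{l-1}$, $g\sim N(0,I_{l-1})$ and the remaining Gaussian block $H''$ are independent. Since $h'\propto(-\langle g,h''\rangle/\xi,\,h'')$, the new $J$ is $J_\perp-gp^\top/\xi$. Hence

$$
\Delta=\Big(\frac{\|g\|^2}{\xi^2}-1\Big)pp^\top-\frac{J_\perp^\top gp^\top+pg^\top J_\perp}{\xi}.
$$

The scalar in parentheses has mean $2/(l-3)$ and second moment $O(1/l)$. The vector $J_\perp^\top g/\xi$ has mean zero and second moment at most $\operatorname{tr}\Sigma/(l-3)$. Also $\|p\|^2\le\|\Sigma\|$.

In both cases, conditionally on the past,

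$$
\|\mathbb E\Delta\|_F=O(\|\Sigma\|_F/m),\qquad \mathbb E\|\Delta\|_F^2=O(\|\Sigma\|_F^2/m).
$$

Let $D_j\triangleq\mathbb E\|\Sigma-I\|_F^2$ after $j$ products. Expanding the square gives $D_{j+1}\le D_j+O((1+D_j)/m)$. As $D_0=0$, we obtain $D_j\le e^{O(j/m)}-1\le10^{-4}$ for $j\le2c_0m$, provided $c_0$ is small.

The line spanned by $h'$ is uniform. The conditional probability of $\sigma=1$ is therefore $\frac12+\frac1\pi\arcsin\varrho$, where $\varrho\triangleq\Sigma_{12}/\sqrt{\Sigma_{11}\Sigma_{22}}$. We have $|\varrho|\le2\|\Sigma-I\|_F$: this is trivial if $\|\Sigma-I\|_F\ge1/2$, and otherwise both diagonal entries exceed $1/2$. Since $|\arcsin\varrho|\le\pi|\varrho|/2$, any guess succeeds with probability at most $\frac12+\mathbb E\|\Sigma-I\|_F\le0.51$. ∎

We now magnify the two relevant coordinates. Define

$$
S\triangleq\operatorname{diag}(m^{-1/2},m^{-1/2},1,\dots,1),\qquad k\triangleq S^{-1}h/\|S^{-1}h\|,
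$$

so that $HSk=0$ and $\operatorname{sign}(k_1k_2)=\sigma$.

**Lemma 2 (Good matrices).** There is an absolute constant $K\ge2$ such that, with probability at least $0.99$, the following hold:

1. $\|H\|\le K\sqrt m$ and $|k_1k_2|\ge1/K$.
2. For every $g\in\operatorname{span}(e_1,e_2)$ there is $y$ with $SH^\top y=g-\langle g,k\rangle k$ and $\|y\|\le K\sqrt m\,\|g\|$.

We call such a matrix *good*.

*Proof.* The norm bound follows from $\mathbb E\|H\|\le2\sqrt m$. Next,

$$
k_1k_2=\frac{mh_1h_2}{1+(m-1)(h_1^2+h_2^2)}.
$$

We may take $h$ uniform on the sphere. Then $h_1h_2\ne0$ almost surely, and $\sqrt m(h_1,h_2)$ converges in law to a standard Gaussian pair. Thus $1/|k_1k_2|$ is bounded in probability, uniformly in $m$.

For the second claim, append an independent Gaussian row to $H$ to obtain a square matrix $\bar H$. The vector $b\triangleq S^{-1}(g-\langle g,k\rangle k)$ is orthogonal to $h$. Taking the inner product of $\bar H^\top\bar y=b$ with $h$ shows that its solution has last coordinate zero. The other coordinates form a vector $y$ with $H^\top y=b$. Since

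$$
S^{-1}k=\frac{h}{\|S^{-1}h\|}+\frac{m-1}{\sqrt m}(k_1e_1+k_2e_2),\qquad \|S^{-1}h\|\ge1,
$$

the vector $b$ is the sum of an element of $\operatorname{span}(e_1,e_2)$ of norm at most $2\sqrt m\|g\|$ and a vector of norm at most $\|g\|$. Consequently,

$$
\|y\|\le\Big(2\sqrt m\big(\|\bar H^{-\top}e_1\|+\|\bar H^{-\top}e_2\|\big)+\|\bar H^{-1}\|\Big)\|g\|.
$$

Each $1/\|\bar H^{-\top}e_j\|$ is the distance from one column of $\bar H$ to the span of the others, so it is distributed as $|N(0,1)|$. Finally, $\mathbb P(\|\bar H^{-1}\|\ge t\sqrt m)\le2.35/t$ (Sankar et al., 2006). A large $K$ completes the proof. ∎

### 3.2 Construction of the Samples

The dual weights must lie in $[0,C]$, so we need to spread $y$ evenly over the samples. By a theorem of Kashin (1977), for every $l$ there is an orthogonal $l\times l$ matrix $Q$ such that every $y\in\mathbb R^l$ can be written as

$$
y=y'+Q^\top y'',\qquad \|(y',y'')\|_\infty\le K\|y\|/\sqrt l,
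\tag{4}
$$

after enlarging the absolute constant $K$. Take $l=m-1$, and let $b_1,\dots,b_{2(m-1)}$ be the rows of

$$
B\triangleq\frac1{4K\sqrt m}\begin{pmatrix}H\\QH\end{pmatrix}S .
$$

They are orthogonal to $k$, and have norm at most $1/4$ when $H$ is good. Define

$$
W\triangleq\sqrt{C\lfloor n/100\rfloor},\qquad \kappa_0\triangleq1+\rho W,\qquad \eta\triangleq\sqrt{\kappa_0}/W .
$$

In Sections 3 and 4, we assume that $n,d,\Lambda$ exceed a sufficiently large absolute constant. Then $W^2\ge\Lambda/200$ is large, $\eta=O(W^{-1/2})$ is small, and $\kappa_0\le\kappa$. The construction has one further parameter $\tau>0$, and we require

$$
m\le n/80,\qquad 2m+1\le d,\qquad m^{3/2}\eta\tau\le1/(128K^4).
\tag{5}
$$

Choose orthonormal vectors $e_0,e_1,\dots,e_m,f_1,\dots,f_m$ in $\mathbb R^d$, and identify $\mathbb R^m$ with $\operatorname{span}(e_1,\dots,e_m)$. Put

$$
\bar z\triangleq(\rho+1/W)e_0-\eta e_2 .
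$$

All radii equal $\rho$, and there are three groups of samples.

- **Anchors.** There are $\lfloor n/100\rfloor$ copies of $\rho e_0+\eta(\tau e_1+e_2)$.
- **Core.** Each vector $\bar z\pm b_j$ is repeated $\lfloor n/(80(m-1))\rfloor$ times. This gives $n_c\in[n/40,n/20]$ samples.
- **Probes.** The remaining samples, at least $0.9n$ of them, are specified in Section 4.

Only the core depends on $H$. We have $\|\bar z\|\le5/8$, so for good $H$ and $\tau\le1$ the anchors and core samples have norm at most $1$.

### 3.3 Optimality Conditions

The core can cancel the component orthogonal to $k$ of any small vector in $\operatorname{span}(e_1,e_2)$.

**Lemma 3 (Core weights).** Let $H$ be good and assume (5). Let $A\in[W^2/2,3W^2/2]$, and let $g\in\operatorname{span}(e_1,e_2)$ satisfy $\|g\|\le2KW^2\eta\tau$. There are core weights $\alpha_i\in(0,C)$ with sum $A$ such that

$$
\sum_{i\in\text{core}}\alpha_iz_i=A\bar z-\big(g-\langle g,k\rangle k\big).
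$$

*Proof.* Take $y$ from Lemma 2 and split it by (4), so that $\|(y',y'')\|_\infty\le2K^2\|g\|$. Put $\vartheta\triangleq-8K\sqrt m\,(m-1)(y',y'')/A$. By (5),

$$
\|\vartheta\|_\infty\le64K^4m^{3/2}\eta\tau\le1/2 .
$$

Give each copy of $\bar z\pm b_j$ the weight $A(1\pm\vartheta_j)/n_c$. These weights are positive, sum to $A$, and are at most $9W^2/(4n_c)\le0.9C$. The weighted sum of the core is

$$
A\bar z+\frac{A}{2(m-1)}B^\top\vartheta=A\bar z-SH^\top y.\qquad∎
$$

We can now locate the solution when the probes are inactive.

**Lemma 4 (Reference solution).** Let $H$ be good, assume (5), and let $\tau$ be below a sufficiently small absolute constant. There is $\alpha\in[0,C]^n$, equal to $C$ on the anchors, positive on the core and zero on the probes, for which $w^\circ\triangleq w_\alpha$ has the following properties.

1. Every core sample has margin $\langle\bar z,w^\circ\rangle-\rho\|w^\circ\|=1$, and every anchor has margin below $1$.
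2. $w_0^\circ=W(1+O(\tau))$, and the angle between $w^\circ$ and $e_0$ is $O(\tau)$.
3. $\sigma w_2^\circ\ge\tau/(5K\eta)$ and $\sigma(w_0^\circ-W)\ge W\tau/(5K)$.

In particular, if all probes have margin at least $1$ at $w^\circ$, then $(w^\circ,\alpha)$ is optimal.

*Proof.* For $|\theta|\le2\tau$, apply Lemma 3 with $A=W^2(1+\theta)$ and $g=W^2\eta(\tau e_1-\theta e_2)$. Adding the anchors, whose total weight is $W^2$, gives

$$
s=\rho W^2(2+\theta),\qquad v=v_0e_0+W^2\eta\,x\,k,
$$

where $v_0\triangleq s+W(1+\theta)$ and $x\triangleq\tau k_1-\theta k_2=O(\tau)$. Put $\lambda\triangleq W\kappa_0/v_0$, which lies in $[1/3,2]$. By (2),

$$
w_\alpha=\omega(\cos\varphi\;e_0+\sin\varphi\;k),\qquad \tan\varphi=\lambda x/\sqrt{\kappa_0}.
$$

We have $0\le\|v\|-v_0\le\frac12v_0\tan^2\varphi=\frac12W\lambda x^2$. Therefore, with absolute implied constants,

$$
\frac\omega W=1+\theta+O(\tau^2),\qquad \kappa_0(1-\cos\varphi)=O(\tau^2),\qquad \sqrt{\kappa_0}\sin\varphi=\lambda x+O(\tau^2).
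\tag{6}
$$

Since $b_j\perp w_\alpha$, all core samples have the same margin,

$$
\frac\omega W\Big(1-\kappa_0(1-\cos\varphi)-\sqrt{\kappa_0}\,k_2\sin\varphi\Big)
=1+\theta(1+\lambda k_2^2)-\lambda\tau k_1k_2+O(\tau^2).
$$

This margin is continuous in $\theta$. As $|\lambda k_1k_2|\le1$, it is below $1$ at $\theta=-2\tau$ and above $1$ at $\theta=2\tau$. Choose $\theta$ where it equals $1$. Then

$$
\theta=\lambda k_2x+O(\tau^2),\qquad
\sigma\theta=\frac{\lambda\tau|k_1k_2|}{1+\lambda k_2^2}+O(\tau^2)\ge\frac{\tau}{4K}-O(\tau^2).
$$

By (6), both $\eta w^\circ_2$ and $w^\circ_0/W-1$ equal $\theta+O(\tau^2)$. This proves claims 2 and 3. The margin of an anchor is at most $\eta(\tau w_1^\circ+w_2^\circ)\le2\eta\omega|\sin\varphi|=O(\tau)$, which completes claim 1. The last assertion follows from (3). ∎

Claim 3 explains the two quantities in (1). The hidden sign moves the solution by order $W\tau$ along its own direction, but by order $W\tau/\sqrt{\kappa_0}$ across it. The first displacement will defeat balls, and the second will defeat arbitrary rules.

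## 4 Lower Bounds for Safe Screening

Both proofs use the *blind run* of a procedure, in which every test of a core sample is answered "keep". The blind run can be simulated with one product with $H$ and one with $H^\top$ per pass. It agrees with the true run until the true run discards a core sample. If the instance is not admissible, we still stop the procedure at its pass budget.

### 4.1 Arbitrary Safe Rules

**Theorem 1.** There are absolute constants $c,K_0>0$ with the following property. Let $n,d,\Lambda\ge K_0$. For every safe procedure making at most $cN_{\rm all}$ passes, there is an admissible instance on which at least $0.9n$ samples satisfy $\psi_i^\star\ge1+\delta$, yet with probability at least $4/5$ no sample is discarded.

*Proof.* Let every probe be $\bar z+e_2/4$, and set $\tau=20K\eta\delta$. This is small enough for Lemma 4 when $K_0$ is large. Let $m$ be the largest integer satisfying (5). Since $\eta\tau=20K\kappa_0\delta/W^2$, we have $m=\Omega(N_{\rm all})$, and $m\ge20$ for large $K_0$. Choose $c$ so that $cN_{\rm all}\le c_0m$.

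Suppose that $H$ is good. We distinguish two cases.

- **If $\sigma=1$,** the probes have margin $1+w^\circ_2/4\ge1+\delta$ at $w^\circ$. Hence $w^\star=w^\circ$, and only probes may be discarded.

- **If $\sigma=-1$,** no sample may be discarded. To see this, give the anchors weight $C$, and spread the total weight
$$
A_p\triangleq-4W^2\eta\tau\,k_1/k_2
$$
evenly over the probes. Since $|k_1/k_2|\le K$, condition (5) gives $0<A_p\le W^2/2$. Apply Lemma 3 with $A=W^2-A_p$ and $g=W^2\eta\tau\,(e_1-(k_1/k_2)e_2)$, which is orthogonal to $k$. The resulting weights give
$$
v=(W+2\rho W^2)e_0,\qquad s=2\rho W^2,\qquad w_\alpha=We_0 .
$$
At this point the core and the probes have margin $1$, and the anchors have margin $0$. By (3), we have found a dual solution whose coordinates are all positive.

Let $E$ be the event that the blind run discards a probe. Guess $\sigma=1$ exactly when $E$ occurs. Lemma 1 gives

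$$
\mathbb P(E,\sigma=1)\le\mathbb P(E,\sigma=-1)+0.01 .
$$

On $E$, the true run discards some sample. If $H$ is good and $\sigma=-1$, this is an error. Thus $\mathbb P(E,\sigma=-1)\le0.01+0.025$, and $\mathbb P(E,\sigma=1)\le0.045$.

Good matrices with $\sigma=1$ have probability at least $0.49$, so one of them satisfies $\mathbb P(E\mid H)\le0.1$. On that instance, the true run can discard a sample only if it errs or $E$ occurs. This has probability at most $0.15$. ∎

### 4.2 Rules Based on Safe Balls

A ball that covers the uncertainty in the length of $w^\star$ is equally wide in every other direction. We exploit this by spreading the probes over many directions.

**Theorem 2.** There are absolute constants $c,K_0>0$ with the following property. Let $n,d,\Lambda\ge K_0$. For every ball procedure making at most $cN_{\rm ball}$ passes, there is an admissible instance on which at least $0.9n$ samples satisfy $\psi_i^\star\ge1+\delta$, yet with probability at least $4/5$ at most $n/100$ samples are discarded.

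*Proof.* Divide the probes as evenly as possible into $m$ types, with type $j$ equal to

$$
\bar z+(2\delta/W)e_0+f_j/4 .
$$

Set $\tau=300K\delta/W$, and let $m$ be the largest integer satisfying (5). Now $\eta\tau=300K\sqrt{\kappa_0}\,\delta/W^2$, so $m=\Omega(N_{\rm ball})$. Choose $c$ so that $cN_{\rm ball}\le c_0m$.

Suppose that $H$ is good. By Lemma 4, the probes have margin $1+2\delta w_0^\circ/W\in[1+\delta,1+3\delta]$ at $w^\circ$. Hence $w^\star=w^\circ$ and

$$
\sigma(w^\star_0-W)\ge60\delta .
\tag{7}
$$

We first show that a ball containing $w^\star$ and discarding two types has radius less than $60\delta$. The gradient at $w^\star$ of the margin of type $j$ is $g_j=f_j/4+\zeta$, where

$$
\zeta=\frac{1+2\delta}{W}e_0-\eta e_2+\rho\Big(e_0-\frac{w^\star}{\|w^\star\|}\Big).
$$

For large $K_0$ we have $\|\zeta\|\le1/100$. Suppose that a ball with center $o$ and radius $r$ discards type $j$. The margin is concave, so evaluating it at $o-rg_j/\|g_j\|$ gives

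$$
1<1+3\delta+\langle g_j,o-w^\star\rangle-r\|g_j\| .
$$

Add this inequality for two types $j\ne l$ and use $\|o-w^\star\|\le r$. We obtain

$$
6\delta>r\big(\|g_j\|+\|g_l\|-\|g_j+g_l\|\big)\ge r\Big(\frac12-\frac{\sqrt2}4-\frac4{100}\Big)\ge\frac r{10}.
$$

Next, let $E$ be the event that the blind run names a ball of radius less than $60\delta$. On $E$, guess $\sigma=\operatorname{sign}(o_0-W)$ from the first such ball. Otherwise toss a coin.

With probability at least $0.94$, the matrix $H$ is good and all balls of the true run contain $w^\star$. In that case the two runs coincide, and by (7) the guess is correct on $E$. Lemma 1 therefore gives

$$
\mathbb P(E)-0.06+\tfrac12\big(1-\mathbb P(E)\big)\le0.51,
$$

so $\mathbb P(E)\le0.14$. Some good $H$ thus satisfies $\mathbb P(E\mid H)\le0.15$.

On this instance, with probability at least $0.8$, every ball contains $w^\star$ and has radius at least $60\delta$. Such a ball discards only probes, of at most one type, hence at most $2n/m$ samples. There are at most $m/200$ balls. ∎

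## 5 Optimal Safe Screening for R-SVM

The hard instances suggest a region that is long in the direction of the solution and thin across it. We derive such a region and then use it to guide the solver.

### 5.1 The Safe Cylinder

Fix a pair $(w,\alpha)$ with $R>0$; if $R=0$, the ideal rule applies. With the notation (2), put

$$
\Pi\triangleq I-\hat v\hat v^\top,\qquad \chi\triangleq1+\frac{s}{\omega+R},\qquad r\triangleq\frac R{\sqrt\chi}.
$$

**Lemma 5 (Safe cylinder).** Every $u$ with $\mathcal L(u,\alpha)\le\mathcal P(w)$, and in particular $u=w^\star$, satisfies

$$
\|u-w_\alpha\|\le R,\qquad \|\Pi u\|^2\le\frac{2\big(\mathcal L(u,\alpha)-\mathcal D(\alpha)\big)}{\chi}\le r^2 .
$$

*Proof.* Expanding the definitions gives

$$
\mathcal L(u,\alpha)-\mathcal D(\alpha)=\tfrac12\|u-w_\alpha\|^2+\big(s\|u\|-\langle v-w_\alpha,u\rangle\big).
\tag{8}
$$

Since $v-w_\alpha=\min\{s,\|v\|\}\hat v$, the last term is at least $s(\|u\|-|\langle u,\hat v\rangle|)\ge0$. Hence $\|u-w_\alpha\|\le R$ and $\|u\|\le\omega+R$. The last term is then at least $s\|\Pi u\|^2/(2(\omega+R))$, and the first is at least $\|\Pi u\|^2/2$. Finally, $\mathcal L(w^\star,\alpha)\le\mathcal P^\star\le\mathcal P(w)$. ∎

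Each $\psi_i$ is $2$-Lipschitz on an admissible instance. Lemma 5 therefore places $\psi_i^\star$ between

$$
\mathrm{LB}_i\triangleq\min_{|x-\omega|\le R}\psi_i(x\hat v)-2r,\qquad
\mathrm{UB}_i\triangleq\max_{|x-\omega|\le R}\psi_i(x\hat v)+2r .
$$

The *cylinder rule* concludes $\alpha_i^\star=0$ if $\mathrm{LB}_i>1$, and $\alpha_i^\star=C$ if $\mathrm{UB}_i<1$. The extrema occur at an endpoint or at $x=0$, so the rule takes constant time per sample once $Z\hat v$ is known.

The next lemma shows that the length of $w^\star$ is needed only to relative accuracy. Write $\bar\omega\triangleq\max\{1,\|w^\star\|\}$.

**Lemma 6.** If $R\le\delta\bar\omega/32$ and $r\le\delta/16$, the cylinder rule decides every sample with $|\psi_i^\star-1|\ge\delta$.

*Proof.* If $\bar\omega\le2$, then $\mathrm{UB}_i-\mathrm{LB}_i\le4R+4r\le\delta/2$, which suffices.

Otherwise, $x^\star\triangleq\langle w^\star,\hat v\rangle\ge\omega-R\ge\bar\omega-2R\ge\bar\omega/2$. Every $x$ with $|x-\omega|\le R$ then equals $tx^\star$ with $|t-1|\le\delta/8$, so $\psi_i(x\hat v)=t\psi_i(x^\star\hat v)$. Moreover, $|\psi_i(x^\star\hat v)-\psi_i^\star|\le2r\le\delta/8$. Therefore

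$$
\begin{aligned}
\psi_i^\star\ge1+\delta&\ \Rightarrow\ \mathrm{LB}_i\ge(1-\delta/8)(1+7\delta/8)-\delta/8>1,\\
\psi_i^\star\le1-\delta&\ \Rightarrow\ \mathrm{UB}_i\le(1+\delta/8)(1-7\delta/8)+\delta/8<1.\qquad∎
\end{aligned}
$$

### 5.2 A Solver Adapted to the Cylinder

The inner routine is the "smooth-until-proven-guilty" method of Karmarkar et al. (2025), written with the splitting step of Tseng (2000). We need a version that does not charge for movement along $\hat v$, so we include its proof.

**Lemma 7.** Let $\gamma\in(0,1)$ and $\nu>0$. With $O(1+(\Lambda/(\gamma\nu))^{1/3})$ passes one can find $w'\in\mathbb R^d$ and $\alpha'\in[0,C]^n$ such that

$$
(1-\gamma)^2\,\mathcal P(w')\le\mathcal L(u,\alpha')+\tfrac\nu2\|\Pi u\|^2\qquad\text{for all }u\in\mathbb R^d.
$$

*Proof.* Put $\mu\triangleq2\gamma/C$ and $T\triangleq\lceil(n/(\mu\nu))^{1/3}\rceil$. For pairs $x=(x_1,x_2)$ and $y=(y_1,y_2)$ in $\mathbb R^d\times\mathbb R^n$, define

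$$
[x,y]\triangleq T\nu\langle\Pi x_1,\Pi y_1\rangle+T\mu\langle x_2,y_2\rangle,\qquad
\Psi(x,y)\triangleq\mathcal L(x_1,y_2)-\mathcal L(y_1,x_2),
$$

and write $|x|^2\triangleq[x,x]$.

We maintain a known matrix $M$ whose error $E\triangleq Z-M$ satisfies $E=E\Pi$. Initially $M=Z\hat v\hat v^\top$, so $\|E\|_F^2\le n$. Let $\mathcal L_M$ and $\Psi_M$ be obtained by replacing $Z$ with $M$. Then $\Psi=\Psi_M+b$, where $b(x,y)\triangleq x_2^\top Ey_1-y_2^\top Ex_1$ satisfies $b(x,x)=0$.

Start from $p=0$. In one *attempt*, make a pass at $p$ and compute the saddle point $x$, over $\mathbb R^d\times[0,C]^n$, of the known function

$$
(u,a)\mapsto\mathcal L_M(u,a)-p_2^\top Eu-a^\top Ep_1+\tfrac{T\nu}2\|\Pi(u-p_1)\|^2-\tfrac{T\mu}2\|a-p_2\|^2 .
$$

It exists because this function is strongly convex in $u$ and strongly concave in $a$. Its optimality condition is $\Psi_M(x,y)+b(p,y-x)\le[x-p,y-x]$ for all feasible $y$. With $\Delta\triangleq x-p$, this becomes

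$$
\Psi(x,y)\le[\Delta+f,\,y-x],\qquad f\triangleq\Big(\frac{E^\top\Delta_2}{T\nu},\,-\frac{E\Delta_1}{T\mu}\Big).
\tag{9}
$$

Make a pass at $\Delta$ and check whether

$$
\|E\Delta_1\|^2\le\tfrac nT\|\Pi\Delta_1\|^2\quad\text{and}\quad\|E^\top\Delta_2\|^2\le\tfrac nT\|\Delta_2\|^2 .
$$

If the first check fails, put $q=\Pi\Delta_1/\|\Pi\Delta_1\|$ and add $Eqq^\top$ to $M$. If only the second fails, put $q=\Delta_2/\|\Delta_2\|$ and add $qq^\top E$ to $M$. Either update preserves $E=E\Pi$ and lowers $\|E\|_F^2$ by more than $n/T$. Thus at most $T$ attempts fail.

If both checks hold, then $|f|\le|\Delta|$ because $n/T\le T^2\mu\nu$. We accept $x$ and replace $p$ with $p^+\triangleq x+f$. By (9),

$$
\Psi(x,y)\le[p^+-p,\,y-x]=\tfrac12\big(|y-p|^2-|y-p^+|^2+|f|^2-|\Delta|^2\big).
$$

Sum over $T$ accepted attempts, and let $(\bar w,\alpha')$ be their average. Since $\Psi$ is convex in its first argument, for all $u$ and all $a\in[0,C]^n$,

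$$
\mathcal L(\bar w,a)-\mathcal L(u,\alpha')\le\tfrac\nu2\|\Pi u\|^2+\tfrac\mu2\|a\|^2\le\tfrac\nu2\|\Pi u\|^2+\gamma\sum_ia_i .
$$

Finally, put $w'\triangleq\bar w/(1-\gamma)$. The margins are positively homogeneous, so

$$
\max_{a\in[0,C]^n}\Big(\mathcal L(\bar w,a)-\gamma\sum_ia_i\Big)=\tfrac12\|\bar w\|^2+C\sum_i[1-\gamma-\psi_i(\bar w)]_+\ge(1-\gamma)^2\mathcal P(w').\qquad∎
$$

Algorithm 1 restarts this routine along the axis of the current cylinder.

> **Algorithm 1. Dynamic screening with a safe cylinder**
>
> Set $w=0$ and $\alpha=0$. For $\varepsilon=1,\frac12,\frac14,\dots$:
>
> 1. Compute $R$. If $R=0$, apply the ideal rule and stop. Otherwise compute $\hat v$ and $\chi$.
> 2. Apply the cylinder rule or the GAP rule and record the decisions.
> 3. Obtain $(w',\alpha')$ from Lemma 7 with $\gamma=\varepsilon/8$ and $\nu=\chi/4$.
> 4. Replace $w$ with whichever of $w,w'$ has the smaller primal value.
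> 5. Replace $\alpha$ with a maximizer of $\mathcal D$ on the segment $[\alpha,\alpha']$.

All quantities refer to the full problem. Apart from step 3, a round uses $O(1)$ passes.

**Lemma 8.** Each round starts with $\mathcal D(\alpha)\ge(1-\varepsilon)\mathcal P(w)$ and uses $O(1+(\Lambda/(\varepsilon\chi))^{1/3})$ passes.

*Proof.* The cost follows from Lemma 7, and the inequality holds for $\varepsilon=1$. Assume it holds at the start of a round, and let $P\triangleq\min\{\mathcal P(w),\mathcal P(w')\}$.

If $\mathcal L(u,\alpha)\le P$, then Lemma 5 gives $\|\Pi u\|^2\le2\varepsilon P/\chi$. By Lemma 7,

$$
\mathcal L(u,\alpha')\ge(1-\varepsilon/4)P-\varepsilon P/4 .
$$

Thus $\max\{\mathcal L(u,\alpha),\mathcal L(u,\alpha')\}\ge(1-\varepsilon/2)P$ for every $u$. By the minimax theorem on the compact segment $[\alpha,\alpha']$, some point of this segment has dual value at least $(1-\varepsilon/2)P$. ∎

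### 5.3 Number of Passes

A thin cylinder helps twice: it makes each round cheaper, and it allows screening at a larger duality gap. The GAP rule benefits only from the first effect.

**Theorem 3.** Let $\Lambda\ge1$. On every admissible instance, all samples with $|\psi_i^\star-1|\ge\delta$ can be decided deterministically in $O(N_{\rm all})$ passes with the cylinder rule, and in $O(N_{\rm ball})$ passes with the GAP rule.

*Proof.* With $\min\{n,d\}$ passes one can read $Z$ and find an optimal pair. It remains to attain the third terms in (1), for which we use Algorithm 1. From $\mathcal P(u)\ge\frac12\|u\|^2+[1-\|u\|]_+$ and $\mathcal P(0)=\Lambda$, we have

$$
\tfrac12\le\mathcal P^\star\le\Lambda,\qquad \bar\omega^2\le2\mathcal P^\star .
$$

For $g>0$, define

$$
\bar\chi(g)\triangleq1+\frac{\rho\mathcal P^\star}{\bar\omega+\sqrt g}.
$$

Consider a round with $\varepsilon\le1/2$. Lemma 8 gives $\mathcal P(w)\le2\mathcal P^\star$, so $R^2\le4\varepsilon\mathcal P^\star$. It also gives $s\ge\rho\mathcal D(\alpha)\ge\rho\mathcal P^\star/2$. By Lemma 5, $\omega+R\le\bar\omega+2R$. Hence $\chi\ge\bar\chi(\varepsilon\mathcal P^\star)/8$.

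Fix a target $g\le\mathcal P^\star/2$. Since $\bar\chi$ is nonincreasing, the first round with $\varepsilon\mathcal P^\star\le g$ starts with

$$
R^2\le4g,\qquad \chi\ge\bar\chi(g)/8 .
\tag{10}
$$

The function $\sqrt g\,\bar\chi(g)$ is nondecreasing, so the cube-root costs of the earlier rounds are dominated by a geometric series. Counting the round $\varepsilon=1$ separately, the number of passes is

$$
O\Big(\Big(\frac{\Lambda\mathcal P^\star}{g\,\bar\chi(g)}\Big)^{1/3}+\Lambda^{1/3}+\log\frac{\mathcal P^\star}{g}\Big).
\tag{11}
$$

Both targets below satisfy $g\ge2^{-14}\delta^2$. The last two terms are then $O((\Lambda/\delta^2)^{1/3})$, which is $O((\Lambda/(\kappa\delta))^{2/3})$ because $\kappa^2\le4\Lambda$. It remains to bound the first term.

*GAP rule.* Take $g=\delta^2/128$. By (10), the intervals of the GAP rule have length at most $4R<\delta$. Moreover, $\bar\chi(g)\ge1+\rho\sqrt{\mathcal P^\star}/3$. Therefore

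$$
\frac{\Lambda\mathcal P^\star}{g\,\bar\chi(g)}=O\Big(\frac{\Lambda\mathcal P^\star}{\delta^2(1+\rho\sqrt{\mathcal P^\star})}\Big)=O\Big(\frac{\Lambda^2}{\kappa\,\delta^2}\Big).
$$

*Cylinder rule.* Put $\chi_0\triangleq1+\rho\mathcal P^\star/\bar\omega$ and take $g=2^{-14}\delta^2\min\{\bar\omega^2,\chi_0\}$. Then $\bar\chi(g)\ge\chi_0/2$. By (10), we have $R\le\delta\bar\omega/64$ and $r^2\le64g/\chi_0\le(\delta/16)^2$, so Lemma 6 applies. Since $1\le\bar\omega^2\le2\mathcal P^\star$, both $\bar\omega^2\chi_0$ and $\chi_0^2$ are at least $1+\rho^2\mathcal P^\star/2$. Therefore

$$
\frac{\Lambda\mathcal P^\star}{g\,\bar\chi(g)}=O\Big(\frac{\Lambda\mathcal P^\star}{\delta^2(1+\rho^2\mathcal P^\star)}\Big)=O\Big(\frac{\Lambda^2}{\kappa^2\delta^2}\Big).
$$

In both cases, the last step uses monotonicity in $\mathcal P^\star\le\Lambda$. Substitution into (11) completes the proof. ∎

**Remark 1 (The RYU ball).** The argument of Tran et al. (2025) does adapt to the R-SVM. Strong convexity gives $\mathcal P(w)-\mathcal P^\star\ge\frac12\|w-w^\star\|^2$, and (8) gives $\mathcal P^\star-\mathcal D(\alpha)\ge\frac12\|w_\alpha-w^\star\|^2$. Their sum is

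$$
\Big\|w^\star-\frac{w+w_\alpha}2\Big\|^2\le\frac{R^2}2-\frac{\|w-w_\alpha\|^2}4 .
$$

By Theorems 2 and 3, this ball saves at most a constant factor in the worst-case number of passes.

**Remark 2 (Screening is cheaper than solving).** By (7) and Lemma 1, finding a point within distance $\delta$ of $w^\star$ requires $\Omega(N_{\rm ball})$ passes. The cylinder rule can thus finish long before any algorithm can guarantee such a point.

## 6 Conclusion

We determined the number of passes needed for safe sample screening in the R-SVM. The GAP rule of Nguyen et al., paired with a suitable solver, is optimal up to a constant among rules that test one ball per pass. A cylinder improves on it by a factor of order $(1+\rho\sqrt{Cn})^{1/3}$ when $n$ and $d$ are not limiting, and no safe rule improves on the cylinder by more than a constant.

These are worst-case statements about passes, and the separation requires both the dimension and $\rho\sqrt{Cn}$ to be large. The lower bounds do not constrain the running time of methods that access individual entries or factorize the data matrix. The upper bounds do not count the arithmetic spent on the low-rank subproblems of Lemma 7. Efficient solutions of those subproblems, and the corresponding limits for non-Euclidean uncertainty sets, remain to be studied.
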